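# Performance Guarantees of Rounding Followed by Local Search for Scheduling Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

This paper asks whether iterative improvement, applied to a rounded fractional solution, lowers the performance guarantee of 3/2 for minimizing total weighted completion time on unrelated parallel machines. We round the LP-relaxation in starting-time variables at random and let each job, in random order, try jumps to two further machines drawn from its LP distribution. The expected cost is then at most 1.315 times the LP value. This gives a randomized polynomial-time $(1.315+\epsilon)$-approximation algorithm, also for machine-dependent weights. The start solution matters. If the convex quadratic relaxation is rounded, no neighborhood that reassigns a fixed number of jobs lowers the guarantee. If the LP rounding is derandomized by conditional expectations, there are optimal LP solutions for which jumps and swaps leave the ratio arbitrarily close to 3/2.

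(*Production-Scheduling: Multiple Machines; Linear Programming-Based Heuristics; Local Search; Worst-Case Analysis*)

## 1. Introduction

In this paper, we analyze the worst-case behavior of a common two-phase heuristic: round the solution to a relaxation, then improve the result by local search. Such a heuristic is usually credited with the guarantee of its first phase, since the second phase can do no harm. We ask whether the second phase improves the guarantee.

We consider the problem $R\|\sum w_jC_j$. Each of the jobs $J_1,\dots,J_n$ must be processed without interruption on one of the machines $M_1,\dots,M_m$. Job $J_j$ has weight $w_j\ge0$ and takes positive integral time $p_{ij}$ on $M_i$. The weighted sum of the completion times is to be minimized. On each machine it is optimal to sequence by non-increasing ratio $w_j/p_{ij}$ (Smith 1956), so we identify a schedule with an assignment.

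Independent randomized rounding gives a guarantee of 3/2, for a convex quadratic relaxation (Skutella 2001) and for time-indexed LP-relaxations (Schulz and Skutella 2002). Bansal et al. (2021) showed that it cannot do better, and were the first to get below 3/2, by rounding with negative correlation. Further correlated rounding schemes are due to Li (2020), Im and Shadloo (2020), Im and Li (2023), and Harris (2025). Li (2025) obtained $1.36+\epsilon$ by iterative rounding. Tong and Xu (2026) refined his analysis to $1.3168+\epsilon$, the best ratio that we know of in the literature. These last two results are computer-assisted and need weights that do not depend on the machine. For machine-dependent weights, Harris et al. (2026) report 1.387.

Local search on its own is much weaker. Correa and Muñoz (2022) showed that the guarantee of a local minimum for the jump neighborhood is $(3+\sqrt5)/2$, and Caragiannis et al. (2017) reached about 1.81 with a modified objective. The two techniques were combined experimentally by Vredeveld and Hurkens (2002). They rounded three relaxations, applied iterative improvement and tabu search, and obtained their best schedules from the LP-relaxation in starting-time variables. They also pointed out that derandomization leaves the guarantee of the rounding unchanged. We are not aware of a worst-case analysis of any of these combinations beyond the bound inherited from the rounding.

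We show that one of them has an expected ratio of at most 1.315, provided that the improvement phase starts with $2n$ jumps chosen as in Section 2.2. Numerically this is only a little below 1.3168, but the algorithm needs no job classes and no correlated rounding. Its proof uses six elementary integrals and a few polynomial inequalities. We also show that two other start solutions, each as good as ours in terms of the 3/2 bound, can be local minima with ratio close to 3/2. Choosing the best of a few random options goes back to Azar et al. (1999), and Costello et al. (2011) used a random order to improve greedy guarantees for other problems.

Section 2 describes the relaxation and the procedure, and Section 3 proves the guarantee. Section 4 treats the other start solutions. Section 5 lists some open questions.

## 2. Rounding Followed by Iterative Improvement

### 2.1. The Relaxation

Let $r_{ij}=w_j/p_{ij}$ and
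$$d_{ijk}=p_{ij}p_{ik}\min(r_{ij},r_{ik}),$$
so that $d_{ijj}=w_jp_{ij}$. By the ratio rule, a set $S$ of jobs on $M_i$ costs
$$\sum_{j\in S}d_{ijj}+\sum_{j,k\in S,\ j<k}d_{ijk}. \tag{1}$$
Hence the *marginal cost* of $J_j$ on $M_i$ is $d_{ijj}$ plus the sum of $d_{ijk}$ over the other jobs $J_k$ on $M_i$.

Let $x_{ijt}$ indicate that $J_j$ starts on $M_i$ at time $t$. The relaxation (LPX) is
$$\min\sum_{i,j,t}w_j(t+p_{ij})x_{ijt}\quad\text{s.t.}\quad\sum_{i,t}x_{ijt}=1\ \ \forall j,\qquad\sum_j\sum_{t'=t-p_{ij}+1}^{t}x_{ijt'}\le1\ \ \forall i,t,\qquad x\ge0.$$

A *semi-schedule* is a schedule of one machine in which every job may have any number of copies. The restriction of a feasible solution to one machine is a convex combination of semi-schedules (Van den Akker et al. 2000; Vredeveld and Hurkens 2002, Section 2.3). We therefore view a solution as one random semi-schedule per machine. The expected number of copies of $J_j$ on $M_i$ is $z_{ij}=\sum_tx_{ijt}$, and the value of the solution is the sum of the expected costs.

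Fix a ratio order on each machine. Sorting a semi-schedule in this order and removing idle time leaves $z$ unchanged and does not raise the value. The procedure below uses only $z$, so we assume that all semi-schedules have this form. Their cost is then given by (1), with the sums taken over copies.

### 2.2. The Procedure

A *jump* moves one job to another machine, and a *swap* exchanges the machines of two jobs. Given $z$, we proceed as follows.

1. For each job $J_j$, draw three machines $I_{j0},I_{j1},I_{j2}$, each equal to $i$ with probability $z_{ij}$. All draws are independent. Assign $J_j$ to machine $I_{j0}$.
2. Visit the jobs in uniformly random order. When visiting $J_j$, try the jump to $I_{j1}$ and then the jump to $I_{j2}$. Accept a jump if it lowers the cost of the current schedule.

Step 1 is ordinary randomized rounding. Step 2 is first improvement, with a prescribed choice of the first $2n$ neighbors. Any method that does not increase the cost may follow.

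## 3. The Performance Guarantee

Throughout this section we use
$$\rho=1.315,\qquad G=0.37,\qquad s=0.137,\qquad\alpha(z)=(1-z)(1-0.37z).$$
We first bound the decrease in cost obtained at the visit of one job. We then compare the total with the LP value, machine by machine.

### 3.1. The Decrease Due to One Job

Generate the order of Step 2 from independent visiting times $\tau_k$, uniform on $[0,1]$. Fix a job $J_j$, and condition on $\tau_j=t\in(0,1)$ and on $(I_{j0},I_{j1},I_{j2})=(i_0,i_1,i_2)$. Put $H=\{i_0,i_1,i_2\}$, $\mu=1-t$, and $\nu=1+2t$.

We do not follow the decisions of the jobs visited earlier. On machine $i_0$ we count only the jobs that are certainly present, and on the other machines all jobs that are possibly present. For $k\ne j$ and $i\in H$, define $X_{ik}\in\{0,1\}$ as follows:

- $X_{i_0k}=1$ if and only if $\tau_k>t$ and $I_{k0}=i_0$, or $I_{k0}=I_{k1}=I_{k2}=i_0$.
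- For $i\ne i_0$, $X_{ik}=1$ if and only if $I_{k0}=i$, or $\tau_k<t$ and $i\in\{I_{k1},I_{k2}\}$.

Let $Y_i=d_{ijj}+\sum_{k\ne j}d_{ijk}X_{ik}$. At time $t$, the marginal cost of $J_j$ is at least $Y_{i_0}$ on machine $i_0$, and at most $Y_i$ on every other machine $i\in H$. The visit therefore lowers the cost by at least
$$Y_{i_0}-\min_{i\in H}Y_i. \tag{2}$$
With $\varphi(x)=(1-t)x+tx^3$, we have
$$\Pr(X_{i_0k}=1)=\varphi(z_{i_0k}),\qquad\Pr(X_{ik}=0)=\varphi(1-z_{ik})\quad(i\ne i_0).$$

The first lemma lets us treat the machines as independent. Its second part is a standard orthant comparison (see Müller and Stoyan 2002).

**LEMMA 1.** *(a) For $z,z'\ge0$ with $z+z'\le1$, we have $\varphi(1-z-z')\le\varphi(1-z)\varphi(1-z')$ and $\varphi(1-z)\le e^{-\nu z}$.*

*(b) The expectation of (2) does not increase if the $X_{ik}$ are replaced by mutually independent variables with the same marginal distributions.*

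PROOF. Since $(1-t+tx^2)^2\ge4t(1-t)x^2$, we have on $(0,1]$
$$(\ln\varphi)''(x)=-\frac1{x^2}+\frac{2t(1-t-tx^2)}{(1-t+tx^2)^2}\le-\frac1{2x^2}.$$
So $-\ln\varphi(1-z)$ is convex in $z$. It has value $0$ and slope $\nu$ at $z=0$. It is therefore superadditive and at least $\nu z$, which proves (a).

The vectors $(X_{ik})_{i\in H}$ of different jobs are independent. We claim that for every $k$ and $H'\subseteq H$,
$$\Pr(X_{ik}=1\text{ for all }i\in H')\le\prod_{i\in H'}\Pr(X_{ik}=1). \tag{3}$$
If $H'$ contains $i_0$ and another machine, the left-hand side is $0$. The only other nontrivial case is $H'=\{i_1,i_2\}$ with $i_0,i_1,i_2$ distinct. Both variables then vanish with probability $\varphi(1-z_{i_1k}-z_{i_2k})$. By (a) their covariance is non-positive, which gives (3).

Given the vectors of all other jobs, the event $\{\min_iY_i>y\}$ is either impossible or of the form that appears on the left in (3). Making the coordinates of the vector of $J_k$ independent thus does not decrease its probability. We do so for one job after another. Then $E\min_iY_i$ does not decrease, and $EY_{i_0}$ is unchanged. □

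The main lemma bounds the expected decrease in terms of free parameters $\theta_{ijk}$. These select, for $J_j$ on $M_i$, competing jobs of total LP mass at most one.

**LEMMA 2.** *Let $\theta_{ijk}\in[0,1]$ satisfy $\sum_k\theta_{ijk}z_{ik}\le1$ for all $i,j$. The expected decrease in cost at the visit of $J_j$ is at least*
$$\sum_i\sum_{k\ne j}d_{ijk}z_{ij}z_{ik}\Big(G\,\alpha(z_{ij})\alpha(z_{ik})\,\theta_{ijk}-s(1-z_{ij})(1-z_{ik})\Big).$$

PROOF. We keep the conditioning above and, by Lemma 1, take the $X_{ik}$ independent. We bound (2) from below by means of an auxiliary rule for choosing a jump. The rule is correlated with the contents of the machines, but its distribution is the same for all machines. As a result, the differences between the mean marginal costs of the machines cancel.

*The auxiliary rule.* Let $N_0,N_1,N_2$ be independent Poisson variables with means $\mu,\nu,\nu$. Put
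$$\chi_1=\begin{cases}1&\text{if }N_1<\min(N_0,N_2,2),\\ 1/2&\text{if }N_1=N_2<\min(N_0,2),\\ 0&\text{otherwise,}\end{cases}$$
and define $\chi_2$ symmetrically. Then $\chi_1+\chi_2$ is the indicator of the event $\min(N_1,N_2)<\min(N_0,2)$. Hence, however the $N_a$ are coupled with the $X_{ik}$, expression (2) is at least
$$\sum_{a\in\{1,2\}:\ i_a\ne i_0}\chi_a\,(Y_{i_0}-Y_{i_a}). \tag{4}$$

Write $A=e^{-\mu}$ and $B=e^{-\nu}$, and let
$$R_0=1-A,\qquad R_1=1-(1+\mu)A,\qquad q_0=1-B,\qquad q_1=1-(1+\nu)B,$$
$$m_0=1-q_0^2,\qquad m_1=q_0^2-q_1^2.$$
Thus $R_h=\Pr(N_0>h)$, $q_h=\Pr(N_1>h)$, and $m_h=\Pr(\min(N_1,N_2)=h)$. Note that $R_1\le R_0/2$ because $\mu\le1$, and that $m_1=\nu B(q_0+q_1)\le\nu B(1+q_0)=\nu m_0$. Define the following functions of $t$:
$$P=m_0R_0+m_1R_1,\qquad S_0=\mu A(m_0+\mu m_1),$$
$$S_1=\nu P-m_1R_1,\qquad S_2=\nu B(\mu Aq_0+\nu q_1R_1).$$
We have $E\chi_1=E\chi_2=P/2$.

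*The coupling.* For $i\in H$, let $a$ be the smallest index with $i_a=i$, and let $\kappa$ be the mean of $N_a$. Put $h_k=\kappa\theta_{ijk}z_{ik}$, so that $\sum_kh_k\le\kappa$. Write $N_a$ as a sum of independent Poisson variables $\Pi_k$ with means $h_k$, for $k\ne j$, and one more with the remaining mean.

Set $X_{ik}=1$ if $\Pi_k\ge1$. Otherwise, decide $X_{ik}$ by an independent coin that gives it the right marginal distribution. This is possible because $\Pr(X_{ik}=0)\le e^{-h_k}$. For $i=i_0$ this inequality follows from $\varphi(z)\ge\mu z$, and for the other machines from Lemma 1(a). The $X_{ik}$ so constructed are mutually independent.

Given $X_{ik}=0$, the variable $N_a$ is Poisson with mean $\kappa-h_k$. For a bounded function $f$, let $F(x)$ be the expectation of $f$ at a Poisson variable with mean $x$. Then
$$\operatorname{Cov}(X_{ik},f(N_a))=\Pr(X_{ik}=0)\,\big(F(\kappa)-F(\kappa-h_k)\big). \tag{5}$$
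The derivative $F'(x)$ is the corresponding expectation of the increment $f(\cdot+1)-f(\cdot)$. In particular, $F$ is convex if $f$ is. We apply (5) in three cases, writing $z=z_{ik}$ and $\theta=\theta_{ijk}$.

*Case 1: $i=i_0$.* For $a\in\{1,2\}$, take $f(h)=E[\chi_a\mid N_0=h]$. Then $F'(x)=e^{-x}(m_0+m_1x)/2$. So $\mu F'(\mu)=S_0/2$ and $(\ln F')'\le-1+\nu=2t$. It follows that $F'(\mu-y)\ge F'(\mu)(1-2ty)$ for $0\le y\le\mu$, and hence
$$F(\mu)-F(\mu-h_k)\ge h_kF'(\mu)(1-t\mu z).$$
Moreover, $\Pr(X_{ik}=0)=(1-z)(1+tz+tz^2)$, and $(1+tz)(1-t\mu z)\ge1$. Therefore
$$\operatorname{Cov}(X_{ik},\chi_a)\ge\theta z(1-z)\,S_0/2. \tag{6}$$

*Case 2: $i=i_a$ for some $a\in\{1,2\}$, and the other two draws differ from $i$.* Take $f(h)=E[\chi_a\mid N_a=h]$. Then $f(0)=R_0(q_0+B/2)$, $f(1)=R_1(q_1+\nu B/2)\le f(0)/2$, and $f(h)=0$ for $h\ge2$. So $f$ is convex. From $Bf(0)=m_0R_0/2$ and $\nu Bf(1)=m_1R_1/2$ we get $-\nu F'(\nu)=S_1/2$. Since $\Pr(X_{ik}=0)=(1-z)(1-tz(2-z))$,
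$$-\operatorname{Cov}(X_{ik},\chi_a)\ge\theta z(1-z)\big(1-tz(2-z)\big)\,S_1/2. \tag{7}$$

*Case 3: $i=i_1=i_2\ne i_0$.* Take $f(h)=E[\chi_1+\chi_2\mid N_1=h]$. Its successive decrements are $q_0(R_0-R_1),\ q_1R_1,\ 0,\dots$. So $f$ is convex, and $-\nu F'(\nu)=S_2$. Therefore
$$-\operatorname{Cov}(X_{ik},\chi_1+\chi_2)\ge\theta z(1-z)\big(1-tz(2-z)\big)\,S_2. \tag{8}$$

*Averaging.* We write the expectation of (4) as products of means plus covariances, and average over $(i_0,i_1,i_2)$. Let $y_{ik}=z_{ik}(1-z_{ik})$.

For $a\in\{1,2\}$, the events $\{i_0=i\ne i_a\}$ and $\{i_a=i\ne i_0\}$ both have probability $y_{ij}$. The terms $d_{ijj}$ therefore cancel. As $1-\varphi(1-z)-\varphi(z)=3tz(1-z)$, the products of means contribute
$$-3tP\sum_i\sum_{k\ne j}d_{ijk}y_{ij}y_{ik}.$$

For a given machine $i$, bound (6) applies with probability $y_{ij}$ for each $a$. Bound (7) applies with probability $y_{ij}(1-z_{ij})$ for each $a$, and bound (8) with probability $y_{ij}z_{ij}$. Integrating over $t$, we find that the expected decrease is at least
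$$\sum_i\sum_{k\ne j}d_{ijk}y_{ij}y_{ik}\Big(\theta_{ijk}\,\Gamma(z_{ij},z_{ik})-\int_0^13tP\,dt\Big), \tag{9}$$
where
$$\Gamma(x,z)=\int_0^1\Big(S_0+\big((1-x)S_1+xS_2\big)\big(1-tz(2-z)\big)\Big)\,dt.$$

*The constants.* Each of $P,S_0,S_1,S_2$ is a combination of four exponentials, with the polynomial coefficients in Table 1.

**Table 1.** Coefficients of the Integrands

| | $e^{-1-2t}$ | $e^{-2-4t}$ | $e^{-2-t}$ | $e^{-3-3t}$ |
|---|---|---|---|---|
| $P$ | $4+4t$ | $-4-8t-4t^2$ | $-6-6t+4t^2$ | $7+13t-4t^3$ |
| $S_0$ | $0$ | $0$ | $4-2t-6t^2+4t^3$ | $-4-t+9t^2-4t^4$ |
| $S_1$ | $2+8t+8t^2$ | $-1-8t-16t^2-8t^3$ | $-2-12t-12t^2+8t^3$ | $1+14t+26t^2-8t^4$ |
| $S_2$ | $1+4t+4t^2$ | $-2-10t-16t^2-8t^3$ | $-1-6t-6t^2+4t^3$ | $3+17t+24t^2-8t^4$ |

Integration by parts over $[0,1]$ gives, to within $10^{-5}$,
$$\int S_0=0.14994,\qquad\int S_1=0.22053,\qquad\int S_2=0.08487,$$
$$\int tS_1=0.07347,\qquad\int tS_2=0.03070,\qquad\int3tP=0.13647.$$
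The last value is less than $s$. For $z\in[0,1]$ we further get
$$\Gamma(0,z)\ge0.3704-0.0735z(2-z)\ge G(1-0.37z),$$
$$\Gamma(1,z)\ge0.234-0.062z\ge0.63\,G(1-0.37z).$$
In the first line, the difference of the last two expressions is $0.0004-0.0101z+0.0735z^2$, which has negative discriminant. Since $\Gamma$ is affine in $x$, we conclude that $\Gamma(x,z)\ge G(1-0.37x)(1-0.37z)$ on $[0,1]^2$. Substitution in (9) proves the lemma. □

### 3.2. Comparison With the LP Value

Let $\lambda=0.4135$ and $\Delta=0.1301$, and define
$$a(z)=2-\rho-z+2z\big(G\alpha(z)^2-s(1-z)^2\big),\qquad\Psi(\ell,v)=\rho\ell^2-2\lambda\ell v+\Delta v^2.$$
The form $\Psi$ is convex, because $\lambda^2\le\rho\Delta$. The next lemma collects the remaining numerical facts.

**LEMMA 3.** *For $z\in[0,1]$ and $0\le V\le U\le1$:*

*(a) $a(z)\le2\lambda\alpha(z)-\Delta\alpha(z)^2$;*

*(b) $1-z\le0.172+0.85\,\alpha(z)$;*

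*(c) $1+2s(0.172+0.85U)^2-2GUV\le\Psi(1,V)$.*

PROOF. In each part, consider the right-hand side minus the left-hand side.

In (a), we expand and use $z^5\le z^4$. The difference is at least
$$0.0119-0.243z+1.445z^2-1.531z^3+0.63z^4.$$
This equals
$$(z-0.1)^2(0.63z^2-1.405z+1.1577)+0.00259z+0.000323,$$
and the quadratic in the second factor has negative discriminant.

In (b), the difference is $0.022-0.1645z+0.3145z^2$, which has negative discriminant.

In (c), the difference is concave in $U$, so it suffices to check the endpoints. For $U=V$ it is at least $0.3068-0.9072V+0.6721V^2$. For $U=1$ it is at least $0.0288-0.087V+0.1301V^2$. Both have negative discriminant. □

We also need an inequality for a single semi-schedule. Tong and Xu (2026) use a related split of a configuration at a common level.

**LEMMA 4.** *Let jobs of lengths $p_1,p_2,\dots$ be processed consecutively in $[0,\ell]$. Let $z_h\in[0,1]$, $\alpha_h=\alpha(z_h)$, and $\beta\ge0$. Let $\omega_h$ be the amount of job $h$ processed before time $\beta$, and let $v$ be the sum of $\alpha_hp_h$ over the jobs that complete after $\beta$. Then*
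$$\sum_h\big(a(z_h)p_h^2-2\lambda\alpha_hp_h\omega_h\big)-\rho\ell^2\le-2\lambda\beta v-\Psi(\ell,v).$$

PROOF. A job that completes by time $\beta$ has $\omega_h=p_h$, so its term is non-positive by Lemma 3(a). A job with completion time $C_h>\beta$ has $\omega_h\ge\beta-C_h+p_h$. By Lemma 3(a), its term is at most $2\lambda\alpha_hp_h(C_h-\beta)-\Delta\alpha_h^2p_h^2$.

Let $\sum'$ run over the jobs of the second kind. The sum of all terms is at most
$$2\lambda(\ell-\beta)v-2\lambda\sum\nolimits'\alpha_hp_h(\ell-C_h)-\Delta\sum\nolimits'\alpha_h^2p_h^2.$$
Since $\alpha\le1$, we have $v^2\le\sum'\alpha_h^2p_h^2+2\sum'\alpha_hp_h(\ell-C_h)$. As $\Delta\le\lambda$, the displayed bound is at most $2\lambda(\ell-\beta)v-\Delta v^2$. Subtracting $\rho\ell^2$ gives the claim. □

**THEOREM 1.** *Let a feasible solution to (LPX) with value $Z$ be given. The procedure of Section 2.2 produces a schedule with expected cost at most $1.315\,Z$. This remains true if the weights depend on the machine.*

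PROOF. The weights enter only through the ratios $r_{ij}$, so they may depend on $i$. We choose the parameters of Lemma 2 separately for each machine. Fix a machine, drop its index, and write $\alpha_j=\alpha(z_j)$.

*Choice of the parameters.* Let $\pi_k(\tau)$ be the probability that the random semi-schedule is processing a copy of $J_k$ at time $\tau$. Then
$$\pi_k(\tau)\le z_k,\qquad\sum_k\pi_k(\tau)\le1.$$
Starting at $0$, give the jobs consecutive intervals $W_j$ of length $z_j\alpha_jp_j$, in ratio order. Put $\gamma=\lambda/G$ and
$$\theta_{jk}=\frac1{z_k|W_j|}\int_{W_j}\pi_k(u/\gamma)\,du,$$
with $\theta_{jk}=0$ if the denominator vanishes. These numbers satisfy the hypothesis of Lemma 2. Jobs that cover a common point in time were also grouped together by Im and Shadloo (2020) and Im and Li (2023), there as part of the rounding algorithm.

We subtract the bounds of Lemma 2 from the expected cost after Step 1. The expected final cost is then at most the sum over the machines of
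$$\Phi=\sum_jz_jd_{jj}+\sum_j\sum_{k\ne j}z_jz_kd_{jk}\Big(\tfrac12+s(1-z_j)(1-z_k)-G\alpha_j\alpha_k\theta_{jk}\Big).$$
It suffices to show that $\Phi\le\rho Z'$, where $Z'$ is the expected cost of the random semi-schedule.

*Reduction to initial segments.* As in Bansal et al. (2021) and Li (2025), we decompose by ratio. With $S(r)=\{j:r_j>r\}$,
$$d_{jk}=\int_0^\infty p_jp_k\,\mathbf 1[j,k\in S(r)]\,dr.$$
Both $\Phi$ and $Z'$ are linear in $d$, and $\theta$ does not depend on $r$. We may therefore fix an initial segment $S$ of the ratio order, and replace $d_{jk}$ by $p_jp_k$ for $j,k\in S$ and by $0$ otherwise. From now on, all sums run over $S$.

The copies of the jobs in $S$ fill an initial interval $[0,\ell]$ of the random semi-schedule, and
$$2Z'=\sum_jz_jp_j^2+E\ell^2.$$
Define
$$b=\sum_jz_jp_j=E\ell,\qquad U=\sum_jz_j\alpha_jp_j,\qquad\Lambda=\sum_jz_j(1-z_j)p_j,$$
$$T=\sum_{j,k}z_j\alpha_jp_j\;z_k\alpha_kp_k\;\theta_{jk}.$$
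We complete the double sum in $\Phi$ by its diagonal and use $\theta_{jj}\le1$. This gives
$$2(\Phi-\rho Z')\le\sum_jz_ja(z_j)p_j^2-2GT-\rho E\ell^2+b^2+2s\Lambda^2. \tag{10}$$

*Application of Lemma 4.* The intervals $W_j$ with $j\in S$ partition $[0,U)$. With $\beta=U/\gamma$, we therefore have
$$2GT=2G\sum_k\alpha_kp_k\int_0^U\pi_k(u/\gamma)\,du=2\lambda\sum_k\alpha_kp_k\int_0^\beta\pi_k(\tau)\,d\tau.$$
The last integral is the expected amount of processing that copies of $J_k$ receive before time $\beta$. So the first three terms on the right of (10) are exactly the expectation of the left-hand side in Lemma 4, applied to the copies of the jobs in $S$.

Let $V=Ev$, and note that $0\le V\le U\le b$ and $\lambda\beta=GU$. By Lemma 4 and the convexity of $\Psi$,
$$2(\Phi-\rho Z')\le b^2+2s\Lambda^2-2GUV-\Psi(b,V).$$
If $b=0$, the right-hand side is $0$. Otherwise, by homogeneity, we may take $b=1$. Lemma 3(b) gives $\Lambda\le0.172+0.85U$, and Lemma 3(c) then shows that the right-hand side is non-positive. □

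The size of (LPX) is only pseudo-polynomial. Sviridenko and Wiese (2013) showed how to solve the stronger configuration LP almost optimally in polynomial time. We include a short argument that also covers machine-dependent weights.

**COROLLARY 1.** *For every $\epsilon>0$, there is a randomized polynomial-time algorithm for $R\|\sum w_jC_j$ whose expected cost is at most $1.315+\epsilon$ times the optimum, also for machine-dependent weights.*

PROOF. Write (LPX) with one variable per machine and semi-schedule, and keep only the sorted semi-schedules with at most one copy of each job. This is still a relaxation.

Overestimate the completion times in each semi-schedule by rounding the current time up to a power of $1+\delta/n$ after every job. This multiplies its cost by at most $e^\delta$. With the modified costs, a column of minimum reduced cost is a shortest path in an acyclic network whose nodes are pairs of a job and a rounded time. This network has polynomial size, so the ellipsoid method solves the modified program in polynomial time.

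The result is a feasible solution to (LPX) with value at most $e^\delta$ times the cost of an optimal schedule. Apply Theorem 1, with $\delta$ small enough. □

## 4. Other Start Solutions

We now give two start solutions that have guarantee 3/2 and on which iterative improvement can fail completely. Below, a job that may not run on a machine has a sufficiently large processing time there. Rational data can be scaled to integers.

### 4.1. The Convex Quadratic Relaxation

For a fractional assignment $z$, let
$$L(z)=\sum_{i,j}d_{ijj}z_{ij},\qquad Q(z)=\sum_{i,j,j'}d_{ijj'}z_{ij}z_{ij'}.$$
The function $Q$ is convex, and the relaxation (CQP) of Skutella (2001) minimizes $\max\{L,(L+Q)/2\}$. Its integrality gap is 3/2 (Bansal et al. 2021). That alone does not limit local search, since a schedule far above the lower bound may still be optimal.

The following construction combines a tree of the kind used for load balancing games (Caragiannis et al. 2011) with a job spread over many machines, as in Bansal et al. (2021).

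**THEOREM 2.** *For every $k$ and every $\epsilon>0$, there is an instance on which (CQP) has a unique optimal solution $z$, with the following property. Every schedule that uses only pairs with $z_{ij}>0$ costs at least $3/2-\epsilon$ times the optimum, and cannot be improved by reassigning at most $k$ jobs.*

PROOF. We may assume that $k\ge2$ is even. Let $K>k$ be even, and put
$$g=\frac{K+k}2,\qquad\eta=\frac gK,\qquad\sigma=\sum_{h=0}^{K-1}\eta^h,\qquad x=2-\frac kK,\qquad y=\sigma-x.$$
Then $y>0$, since $\sigma\ge2-2^{1-K}$. As $K\to\infty$, we have $\sigma\to2$ and $y\to0$.

Take a complete $K$-ary tree of depth $K$. Each node at depth $h$ has a job of weight $K^{-h}$. Each inner node at depth $h$ also has a machine, which may process only its own job and the jobs of its children. There, a job takes $g^h$ times its weight. The job of the root may also run, in time $x$, on $K$ private machines. An extra job of weight 1 may run, in time $y$, on $K$ further private machines.

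Let $z$ spread the root job and the extra job evenly over their private machines, and put every other job on the machine of its parent. Then
$$L(z)=x+y+\sigma/K,\qquad Q(z)=(x+y)/K+\sigma,$$
so $L(z)=Q(z)$.

Consider the convex function $L+Q/2$ and its partial derivatives at $z$. Take the job of an inner node at depth $h\ge1$, with weight $w$. Its derivative is $g^{h-1}w^2(K+1)$ on the machine of its parent, and $2g^hw^2=g^{h-1}w^2(K+k)$ on its own machine. For the root job, the derivative is $x(1+1/K)<2$ on the private machines, and $2$ on its own machine.

Hence $z$ minimizes $L+Q/2$, and every minimizer uses only the pairs that $z$ uses. By strict convexity on the private machines, $z$ is the only minimizer. For every fractional assignment, $L+Q/2\le\frac32\max\{L,(L+Q)/2\}$, and equality holds at $z$. So $z$ is the unique optimal solution to (CQP).

A schedule that uses only pairs with $z_{ij}>0$ costs $x+y+\frac12\sigma(1+1/K)$, which tends to 3. Putting the job of every inner node on its own machine instead costs at most $y+\sigma+3\eta^{K-1}$, which tends to 2.

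Finally, reassign at most $k$ jobs in the first schedule. Moves between private machines do not change the cost. All other admissible moves take a job to its own machine. We first remove these jobs and then insert them one by one.

Removing a job of weight $w$ at depth $h\ge1$ saves at most $g^{h-1}Kw^2$. Its own machine still holds at least $K-k$ of its children, so inserting it costs at least $g^hw^2(2-k/K)$. This is no less than the saving, because $(K+k)(2K-k)\ge2K^2$. For the root job, the saving is $x$ and the insertion costs at least $2-k/K=x$. So the total cost does not decrease. □

### 4.2. Conditional Expectations

The method of conditional expectations fixes the jobs one at a time. Each job goes to a machine that minimizes the expected cost when the remaining jobs are rounded at random. We take the jobs in order of index, and break ties in favor of the machine with the smallest index.

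**THEOREM 3.** *For every $\epsilon>0$, there are an instance and an optimal solution to (LPX) for which this method returns a schedule that costs at least $3/2-\epsilon$ times the optimum and is a local minimum for jumps and swaps.*

PROOF. The machines are the points of $\{1,\dots,q\}^q$, in lexicographic order. The jobs are the axis-parallel lines, ordered by direction. Each job has weight 1 and may run, in time 1, on the $q$ points of its line. Thus $n=m=q^q$.

The incidence graph is regular and bipartite, so it has a perfect matching, and an optimal schedule costs $n$. Setting $x_{ij0}=1/q$ for all incident pairs gives a solution to (LPX) of value $n$. This solution is optimal, since every job contributes at least 1.

We show by induction that a line in direction $h$ is assigned to its point with $h$th coordinate 1. When such a line is fixed, the expected number of other jobs on a point $(u_1,\dots,u_q)$ of the line is
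$$|\{h'<h:u_{h'}=1\}|+\frac{q-h}q.$$
This number does not depend on $u_h$. So all points of the line are tied, and the one with $u_h=1$ is chosen.

In the end, the number $N$ of jobs on a machine equals the number of its coordinates that are 1. A machine with $N$ jobs costs $N+\binom N2$. The total cost is therefore
$$n\Big(1+\binom q2\frac1{q^2}\Big)=n\Big(\frac32-\frac1{2q}\Big).$$
An admissible jump takes a job from a machine with $N$ jobs to one with $N-1$ jobs, and an admissible swap preserves all loads. Neither changes the cost. □

The LP solution in this proof is not a basic solution, and the proof uses the stated tie-breaking rule. Theorem 1 applies to this same LP solution. So here, derandomizing the rounding makes the final result worse.

## 5. Concluding Remarks

Our aim was to find out whether local search after rounding improves the performance guarantee for $R\|\sum w_jC_j$. Vredeveld and Hurkens (2002) concluded from their experiments that local search is best combined with a strong relaxation. Theorems 1 and 2 give a worst-case counterpart: (LPX) and (CQP) both give 3/2 after rounding, but only the first can be brought below 3/2 by jumps and swaps. Theorem 3 shows that the randomness of the rounding is also useful. Independent rounding overloads some machines and leaves others empty, and a jump can exploit this imbalance. A derandomized rounding may reach the same cost without leaving any improving jump.

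Several questions remain. The constant 1.315 is an upper bound, and we do not claim that it is tight for our procedure. Our proof uses the particular jumps of Step 2, and does not cover best improvement or an arbitrary order of the neighbors. We have also not treated the third relaxation in the experiments of Vredeveld and Hurkens, which has variables on processing intervals.
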